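# Almost Every Instance Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive versions of Hedge have constant regret when one action pulls away from the others. For i.i.d. losses this is the generic situation: it occurs for almost every choice of fixed fees added to the losses of the actions. We show that constant regret remains generic without any probabilistic assumption. A single algorithm has bounded regret on *every* loss sequence for *almost every* fee vector, even if the lead changes hands forever. If $K$ actions receive independent uniform fees in $[0,\sigma]$, then with probability $1-\delta$ its regret never exceeds $O(K/(\sigma\delta))$, which is optimal. We determine how small the set of exceptional fees can be, and we give an exact test for how fast the fees may vanish: the threshold for their total over $t$ rounds lies at $\sqrt t\,(\ln t)^{3/2}$. Follow-the-Leader, AdaHedge and Hedge with any nonincreasing learning rate can all have unbounded regret for almost every fee vector.

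## 1 Introduction

In decision-theoretic online learning [1], an agent repeatedly spreads its weight over $K$ actions, and its regret compares its total loss with that of the best action. The worst-case regret after $T$ rounds is of order $\sqrt{T\ln K}$ [2], but many sequences allow far less. Van Erven, Grünwald, Koolen and de Rooij [3] call an instance easy if the Hedge posterior concentrates quickly on one action. Their AdaHedge algorithm has constant regret when the cumulative losses since a restart diverge like $t^\beta$ with $\beta>1/2$, and when the losses are independent with a gap between the means.

Later work sharpened the stochastic bound [4], extended it to simple decreasing learning rates and to sequences with a linearly growing lead [5], and identified further cases in which Follow-the-Leader does well [6]. Other algorithms match Follow-the-Leader while keeping a worst-case guarantee [7, 8, 9]. Each of these results gives constant regret on some favourable class of sequences.

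We ask how *common* constant regret is. Take an arbitrary loss sequence, and charge action $k$ an additional fee $c^k$, the same in every round. If the sequence is i.i.d., almost every fee vector leaves a unique best mean, and the result of [3] applies. Does almost every fee vector also allow constant regret on an individual sequence?

A simple example suggests that it does not. Let two actions take turns being much better, in stretches of exponentially growing length. No small fee stops the lead from changing infinitely often, so the posterior never converges. For almost every fee, Hedge with any nonincreasing learning rate then has regret $\Omega(\ln T)$ at the ends of the stretches.

The answer is nevertheless yes. A generic fee cannot prevent ties, but it does keep them away from the times $1,2,4,8,\ldots$, and we show that the posterior only has to concentrate at those times. It may even concentrate on a different action each time. A large lead can only disappear through a long run in favour of another action, and the agent can earn enough during that run to pay for the change of leader.

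The closest earlier guarantee that we know of comes from the stability argument of Kalai and Vempala [10]. With random fees, it gives Follow-the-Leader an expected regret of order $\ln T$. Smoothed online learning [11, 12] draws fresh noise in every round and is concerned with sublinear regret; our perturbation is drawn once. Three of our tools are borrowed: random playout [13, 14], unequal regret allowances for different actions [15, 16], and the isolation argument for random weights [17].

**Outline.** Section 2 bounds the cost of getting through a segment of rounds in terms of the Hedge posterior at its start. Section 3 turns this into an algorithm. Section 4 states the main results, and Section 5 compares the algorithm with Hedge. The lower bound for vanishing fees is proved in Section 6, and Section 7 lists open questions. The remaining proofs are in the Additional Material.

## 2 The Price of a Segment

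**Setting.** There are $K\ge2$ actions. In round $t$ the agent chooses a probability vector $w_t$, as a measurable function of the past, and then observes $\ell_t\in[0,1]^K$. Write
$$L_t^k=\sum_{s\le t}\ell_s^k,\qquad L_t^*=\min_kL_t^k,\qquad R_t^k=\sum_{s\le t}w_s\cdot\ell_s-L_t^k .$$
The regret is $R_t=\max_kR_t^k$, and we study its peak $\bar R=\sup_{t\ge0}R_t$. The *deficit* of action $k$ is $D_t^k=L_t^k-L_t^*$, so that $R_t^k=R_t-D_t^k$. Hedge with learning rate $\eta$ uses weights proportional to $e^{-\eta L_t^k}$ in round $t+1$. As in [3], we denote its largest weight by
$$w_{t+1}^*(\eta)=\Big(\sum_ke^{-\eta D_t^k}\Big)^{-1}.$$
We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Random playout.** Let $Z$ be a standard Gaussian vector in $\mathbb R^K$, and define
$$U_m(x)=\mathbb E\max_k\big(x^k+\sqrt{\pi m}\,Z^k\big)\ \ge\ \max_kx^k .$$
The following is a Gaussian version of the playout step of [13, 14].

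**Lemma 1.** *Let $m\ge0$, and let $w^k$ be the probability that $k$ is the first maximiser of $x+\sqrt{\pi m}\,Z$. Then for all $\ell\in[0,1]^K$,*
$$U_m\big(x+(w\cdot\ell)\mathbf 1-\ell\big)\le U_{m+1}(x).$$

*Proof.* Fix a vector $v$. Let $i$ be its first maximiser, let $j$ maximise it among the other indices, and put $h=v^i-v^j\ge0$. For an independent copy $Z'$ of $Z$, the variable $Y=\sqrt\pi(Z'^j-Z'^i)$ has $\mathbb EY^+=1$. Since $(Y-h)^+\ge Y^+-h$,
$$\ell^i+\max_k(v^k-\ell^k)\le v^i+(1-h)^+\le v^i+\mathbb E(Y-h)^+\le\mathbb E\max_k(v^k+\sqrt\pi Z'^k).$$
Substitute $v=x+\sqrt{\pi m}\,Z$ and take expectations. ∎

**The price and the posterior.** At time $n$, set
$$s_n=\sqrt{\pi n},\qquad g_n=\sqrt{4\pi n\ln(Kn)},\qquad d_n^k=\min\{D_n^k,g_n\},\qquad p_n=U_n(-d_n).$$
We call $p_n$ the *price* of the next $n$ rounds. An action with $D_n^k<g_n$ is a *contender*.

**Lemma 2.** *The price has the following properties.*

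*(a) $0\le p_n\le\sqrt{2\pi n\ln K}\le g_n$.*

*(b) If there is only one contender, then $p_n\le n^{-1/2}$.*

*(c) In all cases, $p_n\le n^{-1/2}+e\,s_n\ln\big(1/w_{n+1}^*(1/s_n)\big)$.*

*Proof.* Part (a) follows from $\min_kd_n^k=0$ and $\mathbb E\max_kZ^k\le\sqrt{2\ln K}$.

Let $k^*$ be a leader and put $X^k=s_n(Z^k-Z^{k^*})$. Then $p_n=\mathbb E\max_k(X^k-d_n^k)$, and $\mathbb Ee^{\lambda X^k}=e^{\lambda^2s_n^2}$ for $k\ne k^*$. Using $y^+\le e^{\lambda y-1}/\lambda$ with $\lambda=g_n/(2s_n^2)$, we get
$$\sum_{k\ne k^*}\mathbb E(X^k-g_n)^+\le\frac{2\pi}{e\,g_n}\le n^{-1/2}.\tag{1}$$
This proves (b). In general, $p_n$ is at most the left side of (1) plus $\mathbb E\max_k(X^k-D_n^k)$. Let
$$N_n=\sum_{k\ne k^*}e^{-D_n^k/s_n}=\frac1{w_{n+1}^*(1/s_n)}-1.\tag{2}$$
Bounding the maximum by a log-sum-exp and applying Jensen's inequality gives
$$\mathbb E\max_k(X^k-D_n^k)\le s_n\ln(1+eN_n)\le e\,s_n\ln(1+N_n).\qquad∎$$

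## 3 The Checkpoint Algorithm

We call the times $n\in\mathcal N=\{1,2,4,\ldots\}$ *checkpoints*. At each checkpoint the algorithm starts a new playout, with the capped deficits as regret allowances. It has no parameters.

> **Algorithm Checkpoint**
>
> Play uniform weights in round 1. Then, for $n=1,2,4,\ldots$:
>
> 1. Set $x\leftarrow-d_n$.
> 2. For $t=n+1,\ldots,2n$:
>    - Play $w_t^k=\Pr\big(k\text{ is the first maximiser of }x+\sqrt{\pi(2n-t)}\,Z\big)$.
>    - Observe $\ell_t$ and set $x\leftarrow x+(w_t\cdot\ell_t)\mathbf 1-\ell_t$.

After round $t$ we have $x^k=R_t^k-R_n^k-d_n^k$, and Lemma 1 gives $\max_kx^k\le U_{2n-t}(x)\le p_n$. Since $d_n^k\le D_n^k$, it follows that
$$R_t^k\le R_n^k+d_n^k+p_n\qquad\text{and}\qquad R_t\le R_n+p_n\qquad(n\le t\le2n).\tag{3}$$

**Theorem 3.** *On every loss sequence, Checkpoint satisfies $R_T\le1+9\sqrt{T\ln K}$ for all $T$, and*
$$\bar R\le5+e\sum_{n\in\mathcal N}s_n\ln\frac1{w_{n+1}^*(1/s_n)}.$$

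*Proof.* By (3), $R_T\le1+\sum_{n\in\mathcal N,\,n<T}p_n$. Apply parts (a) and (c) of Lemma 2, and sum the geometric series. ∎

Thus the posterior matters only at checkpoints. In particular, the regret is bounded if at every large checkpoint $n$ *some* action leads by $n^\beta$, for a fixed $\beta>1/2$.

## 4 Generic Instances

Because the allowances are capped, an even weaker condition suffices. Call a checkpoint $n$ *critical* for a pair $k\ne l$ if
$$|L_m^k-L_m^l|\le8g_n\qquad\text{at all checkpoints }m\le n.$$

**Lemma 4.** *If each pair has only finitely many critical checkpoints, then Checkpoint has $\bar R<\infty$.*

*Proof.* Since $g_{2n}\ge\sqrt2\,g_n$, the sum of $g_i$ over checkpoints $i<n$ is at most $2.5g_n$. By (3), the segment starting at $i$ adds at most $g_i$ to $R$ and at most $2g_i$ to $R^k$. Using $R_m^k=R_m-D_m^k$, we obtain for checkpoints $m\le n$
$$R_n^k\le1+5g_n-D_m^k\le6g_n-D_m^k.$$

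Suppose $n$ is critical for no pair. If there is one contender, the next segment adds at most $n^{-1/2}$ to the regret. If there are at least two, then one of them, say $k$, has $D_m^k>8g_n$ at some checkpoint $m\le n$. In that case $R_t\le R_n^k+D_n^k+p_n<0$ throughout the segment. Either way $R_t^+\le R_n^++n^{-1/2}$ for $n\le t\le2n$, and these increments are summable over $\mathcal N$. ∎

We now introduce fees. Let
$$\ell_t=b_t+c,\qquad b_t\in[0,\tfrac34]^K,\qquad c\in[0,\tfrac14]^K.$$
The *base sequence* $b_1,b_2,\ldots$ is arbitrary, but does not depend on $c$. The agent sees only $\ell_t$, and regret is measured on $\ell_t$.

**Theorem 5.** *There is an absolute constant $C$ such that the following hold for all $\sigma\in(0,\frac14]$ and $\delta\in(0,1)$.*

*(i) Let the fees be independent, with densities at most $1/\sigma$. For every base sequence, Checkpoint satisfies*
$$\Pr\Big(\bar R\le\frac{CK}{\sigma\delta}\Big)\ge1-\delta.$$
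*In particular, for every base sequence, $\bar R<\infty$ for Lebesgue-almost every $c$.*

*(ii) Let the fees be independent and uniform on $[0,\sigma]$, and let $\delta\le1/96$. For every strategy there is a base sequence on which*
$$\Pr\Big(\bar R\ge\frac K{C\sigma\delta}-1\Big)\ge\delta.$$

*Proof of (i).* Let $Y^k=L_n^k-\min_{j\ne k}L_n^j$. Given the other fees, $Y^k$ has density at most $1/(\sigma n)$. Every action in the sum (2) has $D_n^k=Y^k\ge0$, so
$$\mathbb E\sqrt{N_n}\le\sum_k\mathbb E\big[\mathbf 1\{Y^k\ge0\}e^{-Y^k/(2s_n)}\big]\le\frac{2Ks_n}{\sigma n}=\frac{2\pi K}{\sigma s_n}.$$
Fix $r>0$, and consider the event that at every checkpoint
$$\sqrt{N_n}\le\begin{cases}(r/s_n)^2&\text{if }s_n<r,\\(r/s_n)^{2/3}&\text{if }s_n\ge r.\end{cases}$$
The values $s_n$ at successive checkpoints have ratio $\sqrt2$. By Markov's inequality, the event fails with probability at most
$$\frac{2\pi K}{\sigma r}\Big(\sum_{s_n<r}\frac{s_n}r+\sum_{s_n\ge r}\Big(\frac r{s_n}\Big)^{1/3}\Big)\le\frac{80K}{\sigma r}.$$
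On the event, the inequalities $\ln(1+y^4)\le8\sqrt y$ and $\ln(1+y)\le y$ give
$$\sum_{n\in\mathcal N}s_n\ln(1+N_n)\le\sum_{s_n<r}8\sqrt{rs_n}+\sum_{s_n\ge r}r\Big(\frac r{s_n}\Big)^{1/3}\le60r.$$
Take $r=80K/(\sigma\delta)$ and apply Theorem 3. ∎

Part (ii) is proved in the Additional Material, using fair coin flips as base losses. So under uniform fees, up to a constant factor in the regret, *no individual sequence is harder than i.i.d. noise*.

For i.i.d. losses, the exceptional fees lie on finitely many hyperplanes. For individual sequences the exceptional set can be larger, but only slightly.

**Theorem 6.**

*(i) Let $1<\lambda<2$. For every base sequence there are intervals $J_j^{kl}$, of length at most $2^{-\lambda^j}$ for all large $j$, such that Checkpoint has $\bar R<\infty$ unless some difference $c^k-c^l$ with $k\ne l$ lies in $J_j^{kl}$ for infinitely many $j$.*

*(ii) Let $K=2$ and $\lambda>2$, and let $J_j\subseteq[-\frac14,\frac14]$ be any intervals of length at most $2^{-\lambda^j}$. There is a random base sequence such that, whenever $c^2-c^1$ lies in infinitely many $J_j$, every strategy has $\bar R=\infty$ almost surely.*

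By (i), the exceptional differences form a set of Hausdorff dimension zero. The exceptional fee vectors therefore have dimension at most $K-1$, as in the i.i.d. case. The proof is in the Additional Material.

Finally, the fees may tend to zero. Let
$$\ell_t=b_t+a_tc,\qquad a_t\in(0,1],\qquad A_t=a_1+\cdots+a_t.$$

**Theorem 7.** *Let $\displaystyle S=\sum_{t\ge1}\frac1{A_t}\sqrt{\frac{\ln t}t}$.*

*(i) If $S<\infty$, then for every base sequence and almost every $c$ we have $\sum_{n\in\mathcal N}p_n<\infty$, so Checkpoint has $\bar R<\infty$.*

*(ii) Suppose $S=\infty$, and $ta_t\ge\gamma A_t$ for some $\gamma>0$ and all $t$. Then for every strategy there is a base sequence on which $\bar R=\infty$ for almost every $c$.*

*Proof of (i).* The values of $c^k-c^l$ for which $|L_n^k-L_n^l|<g_n$ form an interval of length $2g_n/A_n$. Since $A_t$ increases, comparison with the terms $n/2<t\le n$ of $S$ shows that these lengths are summable over $\mathcal N$. By the Borel–Cantelli lemma, almost every $c$ leaves only one contender at all large checkpoints. Apply Lemma 2(b) and (3). ∎

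Part (ii) is proved in Section 6. For $A_t=t^\beta$ with $0<\beta\le1$, the series converges exactly when $\beta>1/2$. The exponent that appears as a sufficient condition in [3] is thus a barrier here for all strategies. At the boundary, take $a_t=\min\{1,t^{-1/2}\ln^q(t+1)\}$, so that $A_t\sim2\sqrt t\ln^qt$. These fees make every sequence almost surely easy **if and only if $q>3/2$**.

## 5 Comparison with Hedge

### 5.1 Hedge does not have generically bounded regret

The regret of Follow-the-Leader is at most one plus the number of leader changes. Under the assumptions of Theorem 5(i), a change in round $t+1$ has probability at most $K/(\sigma t)$. This gives the expected regret $O(K\ln(T)/\sigma)$ mentioned in the introduction. The growth with $T$ is real.

**Theorem 8.** *Let $K=2$ and $\ell_t=b_t+c$.*

*(i) There is a base sequence such that, for almost every $c$, Hedge with any nonincreasing learning rates $\eta_t\in(0,\infty]$ has $R_T=\Omega(\ln T)$ along $T=8^j$. This holds even if the rates are chosen in hindsight.*

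*(ii) There is a base sequence on which the restarting algorithm AdaHedge$(\phi)$ of [3] has $\bar R=\infty$, for every $\phi>1$ and every $c$ with $|c^2-c^1|<1/4$.*

Part (i) covers Follow-the-Leader, the decreasing rates of [5], and the version of AdaHedge without restarts [7]. Part (ii) is proved in the Additional Material.

In all two-action constructions we write $\theta=c^2-c^1$ and specify only the *base difference* $b_t^2-b_t^1$. Any value $x\in[-\frac34,\frac34]$ is realised by $b_t=(x^-,x^+)$.

*Proof of (i).* Let the base difference be $1/2$ in round 1, and $(-1)^j/2$ in block $j$, which consists of rounds $8^{j-1}+1,\ldots,8^j$.

At the start of block $j$ one action leads by some $G\in(0,\frac34\cdot8^{j-1}]$, and it then loses ground at a constant rate $h\ge1/4$. The block has at least $J+1$ rounds, where $J=\lfloor2G/h\rfloor$. The other action therefore leads at its end, which justifies this description by induction.

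Let $v_i$ be the weight of the old leader when its lead is $y_i=G-ih$. For $i\le J/2$ we have $y_i\ge|y_{J-i}|$, and the earlier round has a learning rate at least as large as the later one. Hence $v_i+v_{J-i}\ge1$. Over the block, the regret increases by
$$h\sum_iv_i-G\ \ge\ \frac h2(J+1)-G\ =\ \frac h2\big(1-\{2G/h\}\big),$$
where braces denote the fractional part.

For odd $j$ we have $h=\frac12-\theta$ and $G=P_j(\frac12+\theta)-Q_j(\frac12-\theta)$, where $P_j$ and $Q_j$ count the earlier rounds of each sign. So $\{2G/h\}=\{P_j\zeta\}$ with $\zeta=2(1+2\theta)/(1-2\theta)$. For any sequence of distinct integers $P_j$, the sequence $P_j\zeta$ is equidistributed modulo one for almost every $\zeta$ [18]. Thus, for almost every $\theta$, asymptotically at least half of the odd blocks add $1/16$ or more, and no block decreases the regret. ∎

### 5.2 Keeping the small-loss guarantee

The worst-case bound in Theorem 3 depends on $T$, whereas that of AdaHedge depends on $L_T^*$. Alternating between the two algorithms, in the spirit of FlipFlop [7], removes this drawback.

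**Proposition 9.** *There is a strategy that has $R_T=O(\sqrt{L_T^*\ln K}+\ln K)$ on every sequence, and $\bar R<\infty$ whenever $\sum_{n\in\mathcal N}p_n<\infty$.*

By Theorem 7(i), this strategy also has bounded regret for almost every $c$ when $S<\infty$, and in particular for constant fees. The proof is in the Additional Material.

## 6 Proof of Theorem 7(ii)

We will move the location of the tie across all possible fees, slowly enough that the agent cannot profit from its approach. The following form of Kelly's limit on the growth of capital [19] quantifies this.

**Lemma 10.** *Let $K=2$ and $\ell_t^2-\ell_t^1=\frac14(\xi_t+\nu_t)$, where the $\xi_t$ are independent fair signs, the $\nu_t$ are deterministic, and $\ell_t$ is determined by $t$ and $\xi_t$. Suppose $\nu_t\ge-\frac12$ for $u<t\le\tau$, and put $I=\sum_{u<t\le\tau}(\nu_t^-)^2$. Then for every strategy and all $r,G>0$,*
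$$\Pr\big(\bar R\le r,\ R_\tau^1\le-G\big)\le e^I\sqrt{(r+1+u)/G}.$$

*Proof.* Let $W_t=r+1-R_t^1$, frozen at the first time that $R_t^1>r$. Then $W_t\ge0$ on every path, and $W_u\le r+1+u$.

Given the past, $W_t$ takes the values $W_\pm=W_{t-1}-\alpha(\pm1+\nu_t)$ with equal probability, where $\alpha=w_t^2/4$ before freezing and $\alpha=0$ afterwards. For $u<t\le\tau$, put $v=\nu_t^-\le\frac12$ and $q_\pm=(1\pm v)/2$. Then $q_+W_++q_-W_-\le W_{t-1}$, so the Cauchy–Schwarz inequality gives
$$\tfrac12\big(\sqrt{W_+}+\sqrt{W_-}\big)\le\sqrt{\frac{W_{t-1}}{1-v^2}}\le e^{v^2}\sqrt{W_{t-1}}.$$
Hence $\mathbb E\sqrt{W_\tau}\le e^I\sqrt{r+1+u}$. On the event in question $W_\tau\ge G$, and Markov's inequality applies. ∎

*Proof of Theorem 7(ii).* First let $K=2$.

**The sequence.** We construct a random base sequence in stages $j=1,2,\ldots$. Suppose stage $j$ begins after round $u$, and let $\epsilon_j=2^{-j-2}$. Within this stage, set $m_u=-\frac14$ and $m_t=m_{t-1}+h_t$. Here $h_t=0$ for $t\le(u+2^j)^{16}$, and afterwards
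$$h_t=\min\Big\{\frac{\epsilon_j}{A_t}\sqrt{\frac{\ln t}t},\ \frac14-m_{t-1}\Big\}.$$
The stage ends when $m_t=\frac14$, which happens because $S=\infty$. Let the base difference be $\frac14\xi_t-m_{t-1}a_t-h_tA_t$, with independent fair signs $\xi_t$. It lies in $[-\frac34,\frac34]$ because $h_tA_t\le\frac18$. In the notation of Lemma 10,
$$\tfrac14\nu_t=(\theta-m_{t-1})a_t-h_tA_t=(\theta-m_t)A_t-(\theta-m_{t-1})A_{t-1}.\tag{4}$$

**The drift before the tie.** For $|\theta|<\frac14$, let $\tau_j(\theta)$ be the first round of stage $j$ with $m_t\ge\theta$, and let $I_j(\theta)=\sum_{u<t\le\tau_j}(\nu_t^-)^2$. In these rounds $\theta>m_{t-1}$, so
$$\nu_t^-\le4\epsilon_j\sqrt{(\ln t)/t}\le\tfrac12 .$$
Moreover, $\nu_t<0$ requires $\theta-m_{t-1}<h_tA_t/a_t\le th_t/\gamma$. Therefore
$$\frac{I_j(\theta)}{\ln\tau_j(\theta)}\le\sum_{t\text{ in stage }j}\frac{16\epsilon_j^2}t\,\mathbf 1\{0<\theta-m_{t-1}<th_t/\gamma\}.$$
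The $h_t$ of a stage sum to $\frac12$, so the integral of the right side over $\theta$ is at most $8\epsilon_j^2/\gamma$. This is summable in $j$. Hence, for almost every $\theta$,
$$I_j(\theta)=o(\ln\tau_j(\theta)).\tag{5}$$

**The regret at the tie.** Fix a $\theta$ satisfying (5), any strategy, and $r>0$. Since $\tau_j>(u+2^j)^{16}$, Lemma 10 gives
$$\Pr\big(\bar R\le r,\ R_{\tau_j}^1\le-\tau_j^{1/4}\big)\le\sqrt{r+1}\;\tau_j^{1/32-1/8+o(1)}=O(2^{-j}).$$
So almost surely on $\{\bar R\le r\}$, we have $R_{\tau_j}^1>-\tau_j^{1/4}$ for all large $j$.

The events $\{\sum_{u<t\le\tau_j}\xi_t\le-\sqrt{\tau_j}\}$ are independent across stages. By the central limit theorem their probabilities have a positive limit, so almost surely infinitely many occur. Telescoping (4) shows that $\sum_{u<t\le\tau_j}\nu_t\le0$. Consequently, almost surely on $\{\bar R\le r\}$,
$$R_{\tau_j}^2=R_{\tau_j}^1-(L_{\tau_j}^2-L_{\tau_j}^1)\ge-\tau_j^{1/4}-\tau_j^{1/16}+\tfrac14\sqrt{\tau_j}$$
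for infinitely many $j$. The right side tends to infinity, so $\Pr(\bar R\le r)=0$. As $r$ was arbitrary, $\bar R=\infty$ almost surely.

**General $K$.** Give actions $3,\ldots,K$ the base losses of action 1. For fixed $c$, the cheapest action other than action 2 dominates this group in every round, and moving the group's weight to it cannot increase the regret. This yields a two-action strategy with $\theta=c^2-\min_{k\ne2}c^k$. That strategy may depend on $c$, but the null set excluded in (5) does not depend on the strategy. So for almost every $c$ we have $\bar R=\infty$ almost surely. By Fubini's theorem, almost every realisation of the base sequence has the required property. ∎

## 7 Conclusion and Future Work

Constant regret is generic for individual sequences, just as it is for i.i.d. losses. The difference is that the lead need not settle, and tuning a decreasing learning rate is then not enough. It suffices instead that the Hedge posterior concentrates at the powers of two. This gives the optimal regret bound for uniform fees and the exact threshold for vanishing fees.

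Two questions remain. We have not shown that the strategy of Proposition 9 keeps the quantitative bound of Theorem 5(i), so it is open whether one strategy attains both guarantees. Also, the factor $K$ in Theorem 5 reflects the spacing of uniform fees, and it would be interesting to find the optimal bound for an arbitrary fee distribution.

## A Additional Material

**Lemma 11.** *Suppose $\ell_{u+1},\ldots,\ell_{u+n}$ are independent of each other and of the past, and action $i$ has the least expected loss in each of these rounds. Suppose also that for some action $j$,*
$$\sum_{t=u+1}^{u+n}(\ell_t^j-\ell_t^i)=\mu+X,$$
*where $\mu\le\sqrt n/8$ is a constant and $X$ is a linear combination of independent fair signs with variance at least $n/8$. Then for every strategy and every past, with probability at least $1/48$,*
$$\max_{u\le t\le u+n}R_t\ge\sqrt n/384-1-u.$$

*Proof.* Let $\tilde R$ denote regret counted from time $u$, so that $R_t\ge\tilde R_t-u$. Put $r=\sqrt n/384-1$; we may assume $r>0$.

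The process $r+1-\tilde R_t^i$, frozen when $\tilde R_t^i$ first exceeds $r$, is a nonnegative supermartingale. It therefore ends at $\sqrt n/8$ or above with probability at most $1/48$. On the other hand, $\mathbb EX^4\le3(\mathbb EX^2)^2$, so the Paley–Zygmund inequality and symmetry give $\Pr(X\le-\sqrt n/4)\ge1/24$.

If $X\le-\sqrt n/4$ and $\tilde R_t\le r$ throughout, then $\tilde R_{u+n}^i=\tilde R_{u+n}^j+\mu+X\le r-\sqrt n/8$, and the supermartingale ends above $\sqrt n/8$. So $\tilde R_t$ exceeds $r$ at some time with probability at least $1/24-1/48$. ∎

**Proof of Theorem 5(ii).** Draw all $b_t^k$ independently and uniformly from $\{0,\frac12\}$. Let $\epsilon=96\sigma\delta/K\le\sigma/K\le\frac18$. The two smallest fees differ by at most $\epsilon$ with probability
$$1-(1-\epsilon/\sigma)^K\ge K\epsilon/(2\sigma)=48\delta.$$
For such fees, Lemma 11 applies with $u=0$ and $n=\lfloor(8\epsilon)^{-2}\rfloor\ge(16\epsilon)^{-2}$. Thus $\bar R\ge1/(6144\epsilon)-1$ with joint probability at least $\delta$. By Fubini's theorem, the same holds for some fixed base sequence. ∎

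**Proof of Theorem 6.** (i) Choose $\rho\in(\lambda,2)$ and put $m_j=2^{\lfloor\rho^j\rfloor}$. If a checkpoint in $[m_j,m_{j+1})$ is critical for $k,l$, then $|L_{m_j}^k-L_{m_j}^l|\le8g_{m_{j+1}}$. This confines $c^k-c^l$ to an interval $J_j^{kl}$, determined by the base sequence, of length
$$16g_{m_{j+1}}/m_j=2^{-(1-\rho/2+o(1))\rho^j}.$$
For large $j$ this is at most $2^{-\lambda^j}$. Apply Lemma 4.

(ii) Choose $\theta_j\in J_j$. Let block $j$ have $n_j=\lceil2^{\lambda^j}\rceil$ rounds, with base difference $\frac12\xi_t-\theta_j$ for independent fair signs $\xi_t$. If $\theta\in J_j$, the expected losses of the two actions over the block differ by at most 2, so Lemma 11 applies for large $j$. Since $\lambda>2$, the number of earlier rounds is $o(\sqrt{n_j})$. Given any past, the regret therefore reaches $\sqrt{n_j}/400$ in the block with probability at least $1/48$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. ∎

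**Proof of Theorem 8(ii).** In its $i$-th segment, AdaHedge$(\phi)$ runs Hedge from uniform weights with rate $\eta_i=\phi^{1-i}$. It sums the mixability gaps
$$\delta_t=w_t\cdot\ell_t+\frac1{\eta_i}\ln\big(w_t\cdot e^{-\eta_i\ell_t}\big)\ge0,$$
and ends the segment once the sum reaches the budget $(\frac1{\eta_i}+\frac1{e-1})\ln2\le2/\eta_i$. Let $f_i$ be the running value of $L^2-L^1$ counted within segment $i$. Hedge's loss is at least the sum of the gaps plus the loss of the best action. So a completed segment contributes at least
$$(\ln2)/\eta_i-f_i^-\tag{6}$$
to $R^1$, where $f_i$ is taken at its end.

*The sequence.* We proceed in stages. For a stage beginning after round $u$, let $v=2^{-u^2-5}$. The base difference is $\frac12(-1)^t-m$, where the level $m$ runs through $-\frac14,-\frac14+v,\ldots,\frac14$. A level beginning after round $t_0$ is held for $(t_0+v^{-2}+1)/v$ rounds.

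Fix $\phi>1$, $|\theta|<\frac14$ and a sufficiently late stage. Consider the *window* from the start of the stage to the end of the first level with $\theta-m<-v$. Writing $y=L^2-L^1$, the construction has these properties:

1. Over any $n$ consecutive rounds of the window, $y$ falls by at most $2vn+\frac12$.
2. In the even rounds of the window, $\ell_t^2-\ell_t^1\ge\frac14$.
3. During the first level, $y$ never falls by more than $\frac12$, and in total it rises by at least $u$.
4. At the end of the window, $y<-v^{-2}$.

*Claim.* There is an absolute constant $C$ such that, if $\eta_i\ge Cv$ and $f_i\ge0$ at some time in the window, then $f_i\ge-\frac1{2\eta_i}-1$ for the rest of the segment within the window.

Write $\eta=\eta_i$. Taylor's formula gives $\delta_t=\eta^{-1}\int_0^\eta(\eta-s)V_s\,ds$, where $V_s$ is the variance of $\ell_t$ under weights proportional to $w_t^ke^{-s\ell_t^k}$. If $|\eta f_i|\le\frac32$ before the round, the log-ratio of these weights is at most $\frac52$ in absolute value. By property 2, in an even round we then have $\delta_t\ge\kappa\eta$ for an absolute constant $\kappa>0$.

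Suppose the claim first fails at time $t_2$, and let $t_1$ be the last earlier time with $f_i\ge0$. By property 1, $t_2-t_1>1/(4\eta v)$. The rounds $t_1+2,\ldots,t_2-1$ all start with $|\eta f_i|\le\frac32$, so their gaps sum to at least
$$\kappa\eta\Big(\frac1{8\eta v}-2\Big)\ge\frac\kappa{16v}.$$
For $C=32/\kappa$ this is at least $2/\eta$, so the segment would have ended before round $t_2$. This proves the claim.

*The regret.* Let $M$ be the last index with $\eta_M\ge Cv$. In a late stage, $M>u+1$. Segments that start in the window start with $f_i=0$. By property 3, the segment in progress at time $u$ keeps $f_i\ge-u-1$ until it ends or reaches $f_i\ge0$. The earlier segments have $\sum|f_i|\le u$. So within the window, up to and including the end of segment $M$,
$$\sum_if_i^-\le2u+\sum_{i\le M}\Big(\frac1{2\eta_i}+1\Big)=O(1/v).$$
Since $y=\sum_if_i$, property 4 forces segment $M$ to end within the window. At that time, (6) gives
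$$R^1\ge(\ln2-\tfrac12)/\eta_M-M-2u.$$
Here $1/\eta_M>1/(\phi Cv)$, while $M$ and $u$ are $O(\ln(1/v))$. The right side therefore tends to infinity along the stages. ∎

**Proof of Proposition 9.** Let $B$ be AdaHedge without restarts. It uses $\eta_t=\ln(K)/\Delta_{t-1}$, where $\Delta_t$ is its cumulative mixability gap, and satisfies $R_T^B=O(\sqrt{L_T^*\ln K}+\ln K)$ [7].

Its regret is also nonnegative (see [20] for bounds of this kind). Indeed, $\Phi_t(\eta)=-\eta^{-1}\ln\sum_ke^{-\eta L_t^k}$ is nondecreasing in $\eta$, with $\Phi_t(\infty)=L_t^*$ and $\Phi_0\le0$. Since the rates are nonincreasing, the total loss of $B$ is
$$\Delta_T+\sum_{t\le T}\big(\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\big)\ge\Delta_T+\Phi_T(\eta_T)\ge\Delta_T+L_T^*-\frac{\ln K}{\eta_T}\ge L_T^*.$$

Simulate both $B$ and Checkpoint, and put $M_t=1+\max_{s\le t}R_s^B$. Alternate between copying the two, starting with $B$:

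- A $B$-phase that begins after round $s$ ends at the first later checkpoint $n$ with $M_n\ge2M_s$.
- The Checkpoint phase that follows ends once the agent's regret exceeds its value at time $n$ by more than $M_n$.

Within a phase, the agent's regret has the same increments as that of the copied strategy. Because $R^B\ge0$, a $B$-phase adds at most $M_t$ by time $t$. A Checkpoint phase starting at $n$ adds at most $M_n+1\le2M_n$. The values $M_n$ at successive switches to Checkpoint at least double, so $R_T\le7M_T$. This is the first assertion.

Now suppose $P=\sum_{n\in\mathcal N}p_n<\infty$. By (3), a Checkpoint phase adds at most $P$, so one that starts with $M_n\ge P$ never ends. Hence there is a last phase. If it copies Checkpoint, the regret is bounded. If it copies $B$, then $M_t$ never doubles again, and the regret is bounded as well. ∎
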